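\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Necessary and Sufficient Condition for Trace Approximation of Products of Toeplitz Matrices with Nonnegative Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be a positive integer and let $g,h$ be nonnegative integrable functions on $[-\pi,\pi]$ with $gh\in L^{p}$. We prove that the normalized trace of the Toeplitz product $(T_{n}(g)T_{n}(h))^{p}$ converges to its usual integral limit if and only if $\int(M_{\delta}g\,M_{\delta}h)^{p}\to\int(gh)^{p}$ as $\delta\to0$, where $M_{\delta}$ is the moving average of radius $\delta$. The same condition gives the approximation for all complex symbols dominated by $g$ and $h$. If $0<\gamma<1$ and $(gh)^{p/2}$ is $L^{2}$-H\"older continuous of order $\gamma/2$, then the first error is $O(n^{-\gamma})$ if and only if the second is $O(\delta^{\gamma})$. These results follow from a non-asymptotic two-sided inequality that assumes nothing about the number, position or shape of the singularities.
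\end{abstract}

\section{Introduction}
Throughout, $p$ is a positive integer and $\Pi:=[-\pi,\pi]$ is regarded as a circle. A symbol $f\in L^{1}=L^{1}(\Pi)$ generates the Toeplitz matrices
\[
T_{n}(f):=\big(\widehat f(s-t)\big)_{s,t=1}^{n},\qquad \widehat f(k):=\int_{\Pi}e^{\ii kx}f(x)\dd x .
\]
For $g,h\in L^{1}$ with $gh\in L^{p}$, our object is the error
\[
\bar E_{n}^{p}(g,h):=\left|\frac1n\Tr\left[(T_{n}(g)T_{n}(h))^{p}\right]-(2\pi)^{2p-1}\int_{\Pi}(gh)^{p}\dd x\right| .
\]
When $g$ is the spectral density of a centered stationary Gaussian sequence and $h$ is real and even, the trace is a constant multiple of the $p$-th cumulant of the quadratic form with matrix $T_{n}(h)$. This explains its role in Whittle estimation. The survey \cite{GST} divides the subject into two problems:
\begin{enumerate}[(A)]
\item For which symbols does $\bar E_{n}^{p}(g,h)$ tend to zero?
\item For which symbols is $\bar E_{n}^{p}(g,h)=O(n^{-\gamma})$?
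\end{enumerate}

Convergence was proved by Grenander and Szeg\H{o} \cite{GrSz} for bounded symbols, and by Avram \cite{Avram} for $g\in L^{r}$, $h\in L^{s}$ with $1/r+1/s\le1/p$. Fox and Taqqu \cite{FT} allowed a zero of one symbol to compensate a pole of the other. They treated almost everywhere continuous symbols with $g=O(|x|^{-\alpha})$ and $h=O(|x|^{-\beta})$, where $\alpha,\beta<1$ and $p(\alpha+\beta)<1$. For $p=2$, further conditions are due to Giraitis and Surgailis \cite{GiSu} and to Ginovyan and Sahakyan \cite{GS05}. Their extension to longer products is asked for in \cite[Remark~2.4]{GST}.

On Problem (B), Lieberman and Phillips \cite{LP} stated the bound $O(n^{-1+p(\alpha+\beta)_{+}+\epsilon})$ for power singularities. A gap in their argument was found in \cite{GS13}, and Takabatake \cite{Tak} gave a new argument under matching bounds on the derivatives. The case $p=2$ with slowly varying factors is treated in \cite{BBE}. For symbols in integral Lipschitz classes of order $\gamma$, the known bound for $p\ge2$ is $O(n^{-\gamma+\epsilon})$, see \cite{GS13} and \cite[Theorem~2.3]{GST}.

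All these conditions are only sufficient, and each is tied to a particular class of symbols. We show that for nonnegative symbols both problems are governed by one elementary quantity. For $0<\delta\le\pi$ put
\[
M_{\delta}f(x):=\frac1{2\delta}\int_{x-\delta}^{x+\delta}f(y)\dd y,\qquad
\Delta_{\delta}^{p}(g,h):=\left|\int_{\Pi}(M_{\delta}g\,M_{\delta}h)^{p}\dd x-\int_{\Pi}(gh)^{p}\dd x\right| .
\]
For all nonnegative $g,h\in L^{1}$ with $gh\in L^{p}$ we prove
\begin{equation}\label{intro_A}
\bar E_{n}^{p}(g,h)\to0\ \ (n\to\infty)\iff\Delta_{\delta}^{p}(g,h)\to0\ \ (\delta\to0).
\end{equation}
If in addition $0<\gamma<1$ and $(gh)^{p/2}$ is $L^{2}$-H\"older continuous of order $\gamma/2$, then
\begin{equation}\label{intro_B}
\bar E_{n}^{p}(g,h)=O(n^{-\gamma})\iff\Delta_{\delta}^{p}(g,h)=O(\delta^{\gamma}).
\end{equation}
The extra hypothesis concerns only the integrand of the limit. It is necessary when $g=h$, and it cannot be omitted in general.

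For symbols that change sign we obtain sufficient conditions and upper bounds only. The sufficient condition is, however, the weakest one that can be put on majorants of the symbols. Among the consequences are the extensions requested in \cite{GST}, for the products above and every $p$, and the optimal rate $n^{-2\gamma}$ in the Lipschitz classes for $p\ge2$ and $\gamma<1/2$.

For $p=1$ both sides of \eqref{intro_A} concern linear means of the nonnegative function $t\mapsto\int g(x)h(x+t)\dd x$, so that \eqref{intro_A} is a Tauberian statement of classical type, cf.\ \cite{Loomis}. For $p\ge2$ we know of no earlier characterization. Products of local averages of two weights are familiar from Muckenhoupt's condition \cite{Muck}.

Section~\ref{sec_notation} fixes notation and Section~\ref{sec_main} states the results. Section~\ref{sec_lemmas} contains auxiliary lemmas. The two-sided inequality is proved in Section~\ref{sec_proof}, and the other results are deduced from it in Section~\ref{sec_consequences}. Examples are given in Appendix~\ref{sec_examples}.

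\section{Notation}\label{sec_notation}
Set $q:=2p$. We write $A\lesssim B$, or $A=O_{p}(B)$, if $|A|\le CB$ with a constant $C$ that depends on $p$ only. Constants in a plain $O(\cdot)$ may depend on the symbols. For $x,y\in\Pi$, $|x-y|$ is the distance on the circle. The mean of a function over an arc $I$, or over $I\times I$, is denoted by $\av{\cdot}_{I}$ or $\av{\cdot}_{I\times I}$, and $I(x,\delta):=[x-\delta,x+\delta]$. The class $\Lip(r,\gamma)$ consists of all $f\in L^{r}$ with $\|f(\cdot+t)-f\|_{L^{r}}=O(|t|^{\gamma})$.

Let $\mathcal A_{p}$ be the set of pairs $(g,h)$ of nonnegative functions in $L^{1}$ with $gh\in L^{p}$. For such a pair put $w:=\sqrt{gh}\in L^{q}$. The pair $(w,w)$ has the same product as $(g,h)$, and we measure the two errors together:
\[
\mathcal E_{n}:=\bar E_{n}^{p}(g,h)+\bar E_{n}^{p}(w,w),\qquad
\mathcal D(\delta):=\Delta_{\delta}^{p}(g,h)+\Delta_{\delta}^{p}(w,w).
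\]

Symbols dominated by $g$ and $h$ are written as $a_{j}g$ and $b_{j}h$. Let $\mathcal U$ be the set of tuples $\mathbf a=(a_{1},b_{1},\dots,a_{p},b_{p})$ of measurable complex functions of modulus at most one, and set
\[
E_{n}^{p}(\mathbf a):=\left|\frac1n\Tr\Bigg[\prod_{j=1}^{p}T_{n}(a_{j}g)T_{n}(b_{j}h)\Bigg]-(2\pi)^{2p-1}\int_{\Pi}(gh)^{p}\prod_{j=1}^{p}a_{j}b_{j}\dd x\right| .
\]
The oscillation of $\mathbf a$ is measured by weighted variances. With the convention $0/0=0$, let
\begin{gather*}
V(I):=\sum_{j=1}^{p}\left(\min_{z\in\mathbb C}\frac{\av{|a_{j}-z|^{2}g}_{I}}{\av{g}_{I}}+\min_{z\in\mathbb C}\frac{\av{|b_{j}-z|^{2}h}_{I}}{\av{h}_{I}}\right)\le q,\\
\mathcal V(\delta):=\int_{\Pi}\big(M_{\delta}g(x)M_{\delta}h(x)\big)^{p}\,V(I(x,\delta))\dd x .
\end{gather*}

Finally, let $\delta_{k}:=2^{-k}\pi$ and, for $\varphi:(0,\pi]\to[0,\infty)$,
\[
\Sigma_{n}[\varphi]:=\frac1n\Bigg(\sum_{0\le k\le\log_{2}n}\big\{2^{k}\varphi(\delta_{k})\big\}^{1/q}\Bigg)^{q}.
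\]
Summing a geometric series shows that $\Sigma_{n}[\varphi]\to0$ whenever $\varphi(\delta)\to0$ as $\delta\to0$, and that
\begin{equation}\label{Sigma}
\varphi(\delta)=O(\delta^{\gamma})\quad\Longrightarrow\quad
\Sigma_{n}[\varphi]=\begin{cases}O(n^{-\gamma}),&\gamma<1,\\ O(n^{-1}(\log n)^{q}),&\gamma=1,\\ O(n^{-1}),&\gamma>1.\end{cases}
\end{equation}

\section{Main Results}\label{sec_main}
Everything rests on the following inequalities. Their constants depend only on $p$. Hence they are uniform over parametric families, and they also apply to symbols that vary with $n$.

\begin{theorem}\label{thm_main}
Let $p\in\mathbb N$ and $(g,h)\in\mathcal A_{p}$. For all $n\in\mathbb N$ and $\delta\in[\frac1{2n},\frac1n]$,
\begin{equation}\label{two_sided}
\mathcal D(\delta)\lesssim\mathcal E_{n}\lesssim\Sigma_{n}[\mathcal D].
\end{equation}
Moreover, for all $\mathbf a\in\mathcal U$,
\begin{equation}\label{upper_signed}
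E_{n}^{p}(\mathbf a)\lesssim\Sigma_{n}[\mathcal D+\mathcal V].
\end{equation}
\end{theorem}

The next theorem solves Problem (A) for nonnegative symbols.

\begin{theorem}\label{thm_A}
Let $p\in\mathbb N$ and $(g,h)\in\mathcal A_{p}$. The following are equivalent.
\begin{enumerate}[$(1)$]
\item $\bar E_{n}^{p}(g,h)\to0$ as $n\to\infty$.
\item $\Delta_{\delta}^{p}(g,h)\to0$ as $\delta\to0$.
\item $M_{\delta}g\,M_{\delta}h\to gh$ in $L^{p}$ as $\delta\to0$.
\item $E_{n}^{p}(\mathbf a)\to0$ as $n\to\infty$ for every $\mathbf a\in\mathcal U$.
\end{enumerate}
\end{theorem}

Its counterpart for Problem (B) reads as follows.

\begin{theorem}\label{thm_B}
Let $p\in\mathbb N$, $(g,h)\in\mathcal A_{p}$ and $0<\gamma<1$.
\begin{enumerate}[$(1)$]
\item $\bar E_{n}^{p}(w,w)=O(n^{-\gamma})$ if and only if $(gh)^{p/2}\in\Lip(2,\gamma/2)$.
\item Suppose that $(gh)^{p/2}\in\Lip(2,\gamma/2)$. Then $\bar E_{n}^{p}(g,h)=O(n^{-\gamma})$ if and only if $\Delta_{\delta}^{p}(g,h)=O(\delta^{\gamma})$.
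\end{enumerate}
\end{theorem}

For concrete classes of symbols it only remains to estimate moving averages.

\begin{corollary}\label{cor}
Let $p\in\mathbb N$. The symbols below need not be nonnegative.
\begin{enumerate}[$(1)$]
\item If $g,h\in L^{1}$ and $\limsup_{t\to0}\int_{\Pi}|g(x)h(x+t)|^{p}\dd x\le\int_{\Pi}|gh|^{p}\dd x<\infty$, then $\bar E_{n}^{p}(g,h)\to0$.
\item Let $u,v$ be even functions, bounded and bounded away from zero on compact subsets of $(0,\pi]$, and regularly varying at $0$ with indices greater than $-1$. If $uv\in L^{p}$, $|g|\le u$ and $|h|\le v$, then $\bar E_{n}^{p}(g,h)\to0$.
\item Let $p\ge2$, $0<\gamma<1/2$ and $1/r+1/s\le1/p$. If $g\in\Lip(r,\gamma)$ and $h\in\Lip(s,\gamma)$ are real, then $\bar E_{n}^{p}(g,h)=O(n^{-2\gamma})$. This order cannot be improved.
\item Let $\alpha,\beta<1$ and $\psi:=p(\alpha+\beta)<1$. Let $g_{j},h_{j}$, $j=1,\dots,p$, be $2\pi$-periodic and continuously differentiable on $[-\pi,\pi]\setminus\{0\}$, with $|g_{j}|+|xg_{j}'|=O(|x|^{-\alpha})$ and $|h_{j}|+|xh_{j}'|=O(|x|^{-\beta})$. Then the error in the approximation of $n^{-1}\Tr[\prod_{j}T_{n}(g_{j})T_{n}(h_{j})]$ is $O(n^{\psi-1})$ if $\psi>0$, $O(n^{-1}(\log n)^{2p})$ if $\psi=0$, and $O(n^{-1})$ if $\psi<0$.
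\end{enumerate}
\end{corollary}

Parts (1) and (2) extend the conditions of \cite{GiSu} and \cite{GS05} from $p=2$ to every $p$. Part (2) includes the critical case $p(\alpha+\beta)=1$, where $-\alpha,-\beta$ are the indices, whenever $uv\in L^{p}$. Part (3) doubles the exponent of \cite{GS13,GST}. Part (4) contains the bound of \cite{LP,Tak} for $\bar E_{n}^{p}$.

\begin{remark}\label{rem_Whittle}
Whittle's approximation replaces $T_{n}(g)^{-1}$ by $(2\pi)^{-2}T_{n}(1/g)$, see \cite{Dahlhaus}. This leads to $h=1/g$, where $g>0$ and $g,1/g\in L^{1}$. Then $w=1$ and both errors for $(w,w)$ vanish. So \eqref{two_sided} bounds $\bar E_{n}^{p}(g,1/g)$ itself from both sides, and \eqref{intro_B} holds for $0<\gamma<1$ with no further hypothesis. Example~\ref{ex_asym} finds the exact order for an asymmetric pole.
\end{remark}

\begin{remark}
Theorem~\ref{thm_B} fails at $\gamma=1$ (Example~\ref{ex_endpoint}), and its second part fails without the hypothesis on $(gh)^{p/2}$ (Example~\ref{ex_side}). It also matters that the same two majorants alternate along the product. Theorem~3.1 of the arXiv version of \cite{Tak} allows exponents $\alpha_{j},\beta_{j}$ that vary with $j$, and Example~\ref{ex_unequal} shows that it does not hold in that generality. The case of equal exponents, which is the aim of \cite{Tak}, is confirmed by Corollary~\ref{cor}~(4).
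\end{remark}

\section{Preliminary Lemmas}\label{sec_lemmas}
Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^{2}(\Pi,\mathrm dx)$. Let $P$ be the orthogonal projection onto $\mathcal P:=\mathrm{span}\{e^{\ii tx}:1\le t\le n\}$. Its kernel is $P(x,y)=D_{n}(x-y)/(2\pi)$, where $D_{n}(x):=\sum_{t=1}^{n}e^{\ii tx}$. We have $|D_{n}(x)|\le\min(n,\pi/|x|)$ on $\Pi$, and
\begin{equation}\label{Dn_lower}
e^{-\ii(n+1)x/2}D_{n}(x)=\sum_{t=1}^{n}\cos\Big(\big(t-\tfrac{n+1}2\big)x\Big)\ge\frac n2\qquad\text{for }|x|\le\frac2n .
\end{equation}
The measure $\mathrm d\lambda:=|P(x,y)|^{2}\dd x\dd y$ on $\Pi^{2}$ is symmetric, and both its marginals equal $\frac n{2\pi}\dd x$.

The Schatten norm $\|U\|_{r}$ of an operator is the $\ell^{r}$-norm of its singular values. In particular $\|U\|_{2}$ is the $L^{2}$-norm of its kernel. We use the following standard facts, see \cite{Simon} and, for (3), \cite{McCarthy}.

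\begin{lemma}\label{lem_Schatten}
Let $U,U'$ be compact operators and $1\le r,r_{1},r_{2}\le\infty$.
\begin{enumerate}[$(1)$]
\item $\|UU'\|_{r}\le\|U\|_{r_{1}}\|U'\|_{r_{2}}$ if $1/r=1/r_{1}+1/r_{2}$, and $|\Tr\,U|\le\|U\|_{1}$ if $\|U\|_{1}<\infty$.
\item For mutually orthogonal projections $Q_{i}$ and $r<\infty$, $\sum_{i}\|Q_{i}UQ_{i}\|_{r}^{r}\le\|U\|_{r}^{r}$. Equality holds if $U=\sum_{i}Q_{i}UQ_{i}$.
\item $\|\frac12(U+U^{*})\|_{r}^{r}+\|\frac12(U-U^{*})\|_{r}^{r}\le\|U\|_{r}^{r}$ for $2\le r<\infty$.
\end{enumerate}
\end{lemma}

Set $\Phi(s,t):=s^{q}-t^{q}-qt^{q-1}(s-t)$.

\begin{lemma}\label{lem_Phi}
For $s,t\ge0$,
\begin{equation}\label{Phi_ineq}
|s-t|^{q}\le(s^{p}-t^{p})^{2}\le\Phi(s,t)\le q(s^{p}-t^{p})^{2}.
\end{equation}
For nonnegative $w\in L^{q}$ and $0<\delta\le\pi$,
\begin{equation}\label{Phi_int}
\Delta_{\delta}^{p}(w,w)+\int_{\Pi}|M_{\delta}w-w|^{q}\dd x\le\frac q{2\delta}\iint_{|x-y|\le\delta}\big(w(x)^{p}-w(y)^{p}\big)^{2}\dd x\dd y .
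\end{equation}
\end{lemma}
\begin{proof}
The first inequality in \eqref{Phi_ineq} is the superadditivity of $s\mapsto s^{p}$. The second says $qst^{q-1}\le2s^{p}t^{p}+(q-2)t^{q}$, which is the inequality of arithmetic and geometric means. The third follows from
\[
\Phi(s,t)+\Phi(t,s)=q(s^{p}-t^{p})^{2}-qst(s^{p-1}-t^{p-1})^{2}.
\]
For every arc $I$ and $t\ge0$ we have
\begin{equation}\label{Phi_mean}
\av{\Phi(w,t)}_{I}=\av{w^{q}}_{I}-\av{w}_{I}^{q}+\Phi(\av{w}_{I},t).
\end{equation}
Take $I=I(y,\delta)$ and $t=w(y)$, integrate over $y$, and apply \eqref{Phi_ineq} on both sides. This gives \eqref{Phi_int}.
\end{proof}

From here to the end of Section~\ref{sec_proof} we fix $(g,h)\in\mathcal A_{p}$ and $\mathbf a\in\mathcal U$. Define
\[
F_{0}(x,y):=\sqrt{g(x)h(y)},\quad F_{2j-1}(x,y):=a_{j}(x)F_{0}(x,y),\quad F_{2j}(x,y):=b_{j}(x)F_{0}(y,x)
\]
for $j=1,\dots,p$. For $j=0,\dots,q$ let $v_{j}(x):=F_{j}(x,x)$, and let $K_{j}$ be the finite rank operator with kernel $F_{j}(x,y)P(x,y)$. Thus $v_{0}=w$ and $|v_{j}|\le w$.

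For $f\in L^{2}$ let $U_{f}:\mathcal P\to L^{2}$ be multiplication by $f$. If $f_{2}$ is real, then $U_{f_{1}}U_{f_{2}}^{*}$ has kernel $f_{1}(x)P(x,y)f_{2}(y)$. The operator $U_{f_{2}}^{*}U_{f_{1}}$ has the matrix $T_{n}(f_{1}f_{2})/(2\pi)$ in the basis $e^{\ii(n+1-t)x}/\sqrt{2\pi}$, $1\le t\le n$. By cyclicity of the trace,
\begin{equation}\label{trace_rep}
nE_{n}^{p}(\mathbf a)=(2\pi)^{q}\left|\Tr[K_{1}\cdots K_{q}]-\frac n{2\pi}\int_{\Pi}v_{1}\cdots v_{q}\dd x\right| .
\end{equation}

For an arc $I$ put
\begin{align*}
\eta(I)^{2}&:=\big(\av{g}_{I}\av{h}_{I}-\av{w}_{I}^{2}\big)+\big(\av{w^{2}}_{I}-\av{w}_{I}^{2}\big)+\av{g}_{I}\av{h}_{I}V(I),\\
d(I)&:=\big(\av{g}_{I}^{p}\av{h}_{I}^{p}-\av{w}_{I}^{q}\big)+\big(\av{w^{q}}_{I}-\av{w}_{I}^{q}\big)+\av{g}_{I}^{p}\av{h}_{I}^{p}V(I).
\end{align*}
All brackets are nonnegative, by Jensen's inequality and the identity
\begin{equation}\label{Lagrange}
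\av{g}_{I}\av{h}_{I}-\av{w}_{I}^{2}=\tfrac12\av{\Omega^{2}}_{I\times I},\qquad\Omega(x,y):=F_{0}(x,y)-F_{0}(y,x).
\end{equation}
The definitions give
\begin{equation}\label{d_int}
\int_{\Pi}d(I(x,\delta))\dd x\le2\mathcal D(\delta)+\mathcal V(\delta).
\end{equation}
The next lemma shows that these convexity defects control the oscillation of each $F_{j}$.

\begin{lemma}\label{lem_local}
Let $I$ be an arc.
\begin{enumerate}[$(1)$]
\item For each $j=0,\dots,q$ there is $c_{j}\in\mathbb C$ with $\av{|F_{j}-c_{j}|^{2}}_{I\times I}+\av{|v_{j}-c_{j}|^{2}}_{I}\lesssim\eta(I)^{2}$.
\item $\eta(I)^{2}\big(\eta(I)+\av{w}_{I}\big)^{q-2}\lesssim d(I)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop $I$ from the notation and put $c:=\av{w}$.

(1) Take $c_{0}=c$. The Cauchy--Schwarz inequality gives $\av{F_{0}}=\av{\sqrt g}\av{\sqrt h}\ge\av{\sqrt w}^{2}$. Also
\[
c\big(c-\av{\sqrt w}^{2}\big)\le c\av{(\sqrt w-\sqrt c)^{2}}\le\av{(w-c)^{2}}\le\eta^{2}.
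\]
Hence $\av{(F_{0}-c)^{2}}=\av{g}\av{h}-c^{2}+2c(c-\av{F_{0}})\le3\eta^{2}$, which settles $j=0$.

For $F_{2j-1}$, let $z$ minimize $\av{|a_{j}-z|^{2}g}$, with $|z|\le1$, and take $c_{2j-1}=zc$. Then
\[
\av{|F_{2j-1}-zc|^{2}}\le2\av{|a_{j}-z|^{2}g}\av{h}+2\av{(F_{0}-c)^{2}}\lesssim\eta^{2}.
\]
The bound for $v_{2j-1}$ follows, because $|v_{2j-1}(x)-F_{2j-1}(x,y)|\le|w(x)-F_{0}(x,y)|$. For even indices exchange the roles of $g$ and $h$.

(2) Let $t$ be the largest of the three terms of $\eta^{2}$. The left side is $O_{p}(t(t+c^{2})^{p-1})$. If $t$ is the first or second term, use $t(t+c^{2})^{p-1}\le(t+c^{2})^{p}-c^{q}$ and $\av{w^{2}}^{p}\le\av{w^{q}}$. If it is the third, use $t+c^{2}\le(q+1)\av{g}\av{h}$.
\end{proof}

\section{Proof of Theorem~\ref{thm_main}}\label{sec_proof}
\subsection{Outline of Proof of Theorem~\ref{thm_main}}
Write $K:=K_{0}=U_{\sqrt g}U_{\sqrt h}^{*}$ and $A:=U_{\sqrt h}^{*}U_{\sqrt g}$. Then $A$ is the nonnegative operator on $\mathcal P$ with matrix $T_{n}(w)/(2\pi)$, and $\Tr[(T_{n}(g)T_{n}(h))^{p}]=(2\pi)^{q}\|K\|_{q}^{q}$. Put
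\[
X_{n}:=\|K\|_{q}^{q}-\Tr A^{q},\qquad Y_{n}:=\frac n{2\pi}\int_{\Pi}w^{q}\dd x-\Tr A^{q},
\]
so that
\begin{equation}\label{XY}
n\bar E_{n}^{p}(g,h)=(2\pi)^{q}|X_{n}-Y_{n}|,\qquad n\bar E_{n}^{p}(w,w)=(2\pi)^{q}|Y_{n}| .
\end{equation}
The theorem reduces to three estimates.

\begin{proposition}\label{prop}
Let $n\in\mathbb N$ and $\delta\in[\frac1{2n},\frac1n]$.
\begin{enumerate}[$(1)$]
\item $\displaystyle\Big|\Tr[K_{1}\cdots K_{q}]-\frac n{2\pi}\int_{\Pi}v_{1}\cdots v_{q}\dd x\Big|\lesssim n\Sigma_{n}[\mathcal D+\mathcal V]$.
\item $Y_{n}\ge0$ and $\displaystyle\Delta_{\delta}^{p}(w,w)+\int_{\Pi}|M_{\delta}w-w|^{q}\dd x\lesssim Y_{n}/n$.
\item $X_{n}\ge0$ and $\displaystyle\int_{\Pi}\big\{(M_{\delta}g\,M_{\delta}h)^{p}-(M_{\delta}w)^{q}\big\}\dd x\lesssim(X_{n}+Y_{n})/n$.
\end{enumerate}
\end{proposition}

Indeed, (1) and \eqref{trace_rep} give \eqref{upper_signed}. If all $a_{j}$ and $b_{j}$ equal one, then $\mathcal V=0$. Applying this case to $(g,h)$ and to $(w,w)$ gives the upper bound in \eqref{two_sided}. The integrand in (3) is nonnegative, so (2), (3) and \eqref{XY} give the lower bound:
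\[
n\mathcal D(\delta)\lesssim X_{n}+Y_{n}\le|X_{n}-Y_{n}|+2Y_{n}\lesssim n\mathcal E_{n}.
\]

\begin{remark}
As in \cite{Tak}, the proof of (1) starts by writing each factor as a diagonal value plus a difference. In \cite{FT,LP,Tak} the Dirichlet kernels are then replaced by their absolute values, and a multiple integral is estimated by power counting. This loses logarithmic factors and requires knowledge of the singularity. We keep $P$ as a projection, estimate the differences in Schatten norms, and show that the terms linear in the differences cancel to first order.

That errors in Szeg\H{o}-type theorems are quadratic in commutators with $P$ is well known for a single symbol, see \cite{LS}. Estimating singular values by piecewise approximation goes back to \cite{BS}, and $Y_{n}\ge0$ is Berezin's inequality \cite{Berezin}. The key to (3) is that $K$ and $A$ have the same nonzero eigenvalues. Thus $X_{n}$ is the defect in Weyl's inequality between the eigenvalues and singular values of $K$, and it measures how far $K$ is from being self-adjoint.
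\end{remark}

\subsection{Proof of Proposition~\ref{prop}~(1)}
Let $N:=\lfloor\log_{2}n\rfloor$. For $\tau\in\Pi$ and $k\ge0$ consider the family of arcs
\[
\mathscr J_{k}:=\big([\tau+i\delta_{k},\tau+(i+2)\delta_{k})\big)_{0\le i<2^{k+1}} .
\]
It consists of two partitions of the circle, one for even and one for odd $i$. Any two points at distance at most $\delta_{k}$ lie in a common arc of $\mathscr J_{k}$. Both halves of an arc of $\mathscr J_{k}$ belong to $\mathscr J_{k+1}$. Put
\[
s_{k}:=\Big(\sum_{I\in\mathscr J_{k}}d(I)\Big)^{1/q},\qquad S:=\sum_{k=0}^{N}s_{k}.
\]
By \eqref{d_int}, the mean of $s_{k}^{q}$ over $\tau$ is $O_{p}(2^{k}(\mathcal D+\mathcal V)(\delta_{k}))$. Jensen's inequality then bounds the mean of $S$, so we can fix $\tau$ with $S^{q}\lesssim n\Sigma_{n}[\mathcal D+\mathcal V]$. It suffices to show that the error in (1) is $O_{p}(S^{q})$.

Call the arcs $[\tau+i\delta_{N},\tau+(i+1)\delta_{N})$ cells. For $j=0,\dots,q$ let $m_{j}$ be the step function that equals the mean of $v_{j}$ on each cell. Write $m:=m_{0}$, so that $|m_{j}|\le m$. Set $\overline m(x,y):=m(x)+m(y)$ and
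\[
\xi(x,y):=\sum_{j=0}^{q}\mathrm{diam}\big\{F_{j}(x,y),\,F_{j}(y,x),\,v_{j}(x),\,v_{j}(y),\,m_{j}(x),\,m_{j}(y)\big\}.
\]
An arc $I\in\mathscr J_{k}$ with $k\le N$ is a union of cells, so $\av{|m_{j}-c_{j}|^{2}}_{I}\le\av{|v_{j}-c_{j}|^{2}}_{I}$. Lemma~\ref{lem_local}~(1) therefore gives
\begin{equation}\label{xi_local}
\av{\xi^{2}}_{I\times I}\lesssim\eta(I)^{2},\qquad I\in\mathscr J_{k},\ k\le N .
\end{equation}
The following lemma takes the place of power counting.

\begin{lemma}\label{lem_kernel}
Let $l\in\{1,\dots,p\}$, and let $R$ be an integral operator whose kernel is bounded in modulus by $\xi\,\overline m^{\,l-1}|P(x,y)|$. Then $\|R\|_{q/l}\lesssim S^{l}$. In particular,
\begin{equation}\label{HS_bound}
\iint\xi^{2}\,\overline m^{\,q-2}\dd\lambda\lesssim S^{q}.
\end{equation}
\end{lemma}
\begin{proof}
For $I\in\mathscr J_{k}$ with $k\le N$ let $\omega(I):=\max_{I}|m-\av{w}_{I}|$. We first show that
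\begin{equation}\label{osc}
\|\omega\|_{\ell^{q}(\mathscr J_{k})}\lesssim S .
\end{equation}
By repeated halving we find $I=I_{k}\supset I_{k+1}\supset\dots\supset I_{N+1}$ with $I_{i}\in\mathscr J_{i}$, where $I_{N+1}$ is a cell on which the maximum is attained. Since $|\av{w}_{I_{i+1}}-\av{w}_{I_{i}}|\le\sqrt2\,\eta(I_{i})$, we have $\omega(I)\le\sqrt2\sum_{i=k}^{N}\eta(I_{i})$. A given arc occurs as $I_{i}$ for at most two $I\in\mathscr J_{k}$, and $\|\eta\|_{\ell^{q}(\mathscr J_{i})}\lesssim s_{i}$ by Lemma~\ref{lem_local}~(2). Minkowski's inequality now gives \eqref{osc}.

Write $R=\sum_{k=0}^{N}R_{k}$ by restricting the kernel to $\{\delta_{k+1}<|x-y|\le\delta_{k}\}$ for $k<N$, and to $\{|x-y|\le\delta_{N}\}$ for $k=N$. On the $k$-th set $|P(x,y)|\lesssim2^{k}$. This set is covered by the squares $I\times I$, $I\in\mathscr J_{k}$. So $R_{k}$ splits into two operators, each block diagonal for one of the partitions in $\mathscr J_{k}$. By \eqref{xi_local}, the block on $I$ has Hilbert--Schmidt norm
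\[
O_{p}\Big(\eta(I)\big(\av{w}_{I}+\omega(I)\big)^{l-1}\Big).
\]
Since $r:=q/l\ge2$, the same bound holds for the Schatten $r$-norm of the block. By Lemma~\ref{lem_Schatten}~(2) and H\"older's inequality,
\[
\|R_{k}\|_{r}\lesssim\Big(\sum_{I\in\mathscr J_{k}}\eta(I)^{r}\av{w}_{I}^{q-r}\Big)^{1/r}+\|\eta\|_{\ell^{q}(\mathscr J_{k})}\|\omega\|_{\ell^{q}(\mathscr J_{k})}^{l-1}\lesssim s_{k}^{l}+s_{k}S^{l-1}.
\]
In the last step we used $r\ge2$, Lemma~\ref{lem_local}~(2) and \eqref{osc}. Summing over $k$ proves the first assertion. The case $l=p$ is \eqref{HS_bound}.
\end{proof}

Regard $m_{j}$ as a multiplication operator and put $B_{j}:=K_{j}-m_{j}P$. A \emph{word} is a product of the letters $P$, $m_{j}$, $B_{j}$ and $[P,m_{j}]:=Pm_{j}-m_{j}P$. Its \emph{degree} is the number of its letters other than $P$. We call $B_{j}$ and $[P,m_{j}]$ \emph{small letters}. Their kernels are bounded by $\xi|P(x,y)|$.

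Interchanging adjacent letters $P$ and $m_{j}$ changes a word by plus or minus a word of the same degree with one more small letter. Since $P^{2}=P$, the number of interchanges used below is bounded in terms of $p$.

\begin{lemma}\label{lem_words}
\begin{enumerate}[$(1)$]
\item A word $W$ of degree $l\le p$ with at least one small letter satisfies $\|W\|_{q/l}\lesssim S^{l}$.
\item A word $W$ of degree $q$ with at least two small letters satisfies $|\Tr\,W|\lesssim S^{q}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We use induction on $l$. If $W$ has at least two small letters, it is a product of two words of lower degree, each with a small letter. The claim then follows from Lemma~\ref{lem_Schatten}~(1).

If $W$ has exactly one small letter, use interchanges to move all letters $m_{j}$ next to it, each on its own side. The words created on the way have two small letters and have just been treated. What remains is an operator as in Lemma~\ref{lem_kernel}, possibly multiplied by $P$ on either side.

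(2) Place the $2p$ letters other than $P$ on a cycle. Two small letters occupy positions $i$ and $i+t$ modulo $2p$, for some $1\le t\le p$. Cut the cycle after positions $i$ and $i+p$. This gives $\Tr\,W=\Tr[W_{1}W_{2}]$, where both $W_{1}$ and $W_{2}$ have degree $p$ and contain a small letter. By (1), $|\Tr\,W|\le\|W_{1}\|_{2}\|W_{2}\|_{2}\lesssim S^{q}$.
\end{proof}

\begin{proof}[Proof of Proposition~$\ref{prop}~(1)$]
Expand $K_{1}\cdots K_{q}=\prod_{j=1}^{q}(m_{j}P+B_{j})$. By Lemma~\ref{lem_words}~(2), the terms with at least two factors $B_{j}$ contribute $O_{p}(S^{q})$ to the trace.

\emph{Step 1: the term without $B_{j}$.} Put $\mu_{i}:=m_{1}\cdots m_{i}$. We have
\[
P\mu_{i}Pm_{i+1}P=P\mu_{i+1}P+P[P,\mu_{i}][P,m_{i+1}]P ,
\]
and $[P,\mu_{i}]$ is a sum of $i$ words of degree $i$ with one small letter. Applying this for $i=1,\dots,q-1$ and using Lemma~\ref{lem_words}~(2), we get
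\[
\Tr[m_{1}P\cdots m_{q}P]=\Tr[P\mu_{q}P]+O_{p}(S^{q})=\frac n{2\pi}\int_{\Pi}\mu_{q}\dd x+O_{p}(S^{q}).
\]

\emph{Step 2: the terms with one $B_{j}$.} Put $\nu_{j}:=\prod_{1\le i\le q,\,i\ne j}m_{i}$. After interchanges, the trace of such a term equals, up to $O_{p}(S^{q})$,
\[
L_{j}:=\Tr[\nu_{j}B_{j}P]=\iint\nu_{j}(x)\big(F_{j}(x,y)-m_{j}(x)\big)\dd\lambda .
\]
Since $\nu_{j}$ is constant on cells,
\begin{equation}\label{mean_zero}
\int_{\Pi}\nu_{j}(v_{j}-m_{j})\dd x=0 .
\end{equation}
So $m_{j}(x)$ may be replaced by $v_{j}(x)$ in $L_{j}$. By the symmetry of $\lambda$,
\begin{equation}\label{symm}
2L_{j}=\iint\Big\{\nu_{j}(x)\Gamma_{j}(x,y)+\big(\nu_{j}(y)-\nu_{j}(x)\big)\big(F_{j}(y,x)-v_{j}(y)\big)\Big\}\dd\lambda,
\end{equation}
where $\Gamma_{j}(x,y):=F_{j}(x,y)+F_{j}(y,x)-v_{j}(x)-v_{j}(y)$. The second summand in \eqref{symm} is $O_{p}(\xi^{2}\overline m^{\,q-2})$.

For the first summand, note that $F_{j}(x,y)$ has the form $f_{1}(x)f_{2}(y)$, so that
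\[
\Gamma_{j}(x,y)=-\big(f_{1}(x)-f_{1}(y)\big)\big(f_{2}(x)-f_{2}(y)\big).
\]
For odd $j$ we have $f_{2}=\sqrt h$, and multiplication by $w(x)=f_{2}(x)\sqrt{g(x)}$ gives
\[
w(x)\Gamma_{j}(x,y)=-\big(v_{j}(x)-F_{j}(y,x)\big)\big(w(x)-F_{0}(x,y)\big).
\]
For even $j$ the same holds with $F_{0}(y,x)$ in place of $F_{0}(x,y)$. Thus $w(x)|\Gamma_{j}|\le\xi^{2}$. Since $|\Gamma_{j}|\le2\xi$ and $|m(x)-w(x)|\le\xi$, it follows that $m(x)|\Gamma_{j}|\le3\xi^{2}$. Hence the first summand is also $O_{p}(\xi^{2}\overline m^{\,q-2})$, and $|L_{j}|\lesssim S^{q}$ by \eqref{HS_bound}.

\emph{Step 3: replacing $\mu_{q}$ by $v_{1}\cdots v_{q}$.} Expand $\prod_{j}(m_{j}+(v_{j}-m_{j}))$ and use \eqref{mean_zero}. This gives
\begin{align*}
n\left|\int_{\Pi}(v_{1}\cdots v_{q}-\mu_{q})\dd x\right|
&\lesssim n\sum_{j=1}^{q}\int_{\Pi}|v_{j}-m_{j}|^{2}(w+m)^{q-2}\dd x\\
&\lesssim\iint\xi^{2}\overline m^{\,q-2}\dd\lambda+n\int_{\Pi}|w-m|^{q}\dd x ,
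\end{align*}
where the two terms come from the sets $\{w\le2m\}$ and $\{w>2m\}$. The first is $O_{p}(S^{q})$ by \eqref{HS_bound}. For $I\in\mathscr J_{N}$, Jensen's inequality, \eqref{Phi_ineq} and \eqref{Phi_mean} give
\[
\av{|w-m|^{q}}_{I}\le2^{q}\av{|w-\av{w}_{I}|^{q}}_{I}\le2^{q}\big(\av{w^{q}}_{I}-\av{w}_{I}^{q}\big)\le2^{q}d(I).
\]
As $n|I|\le4\pi$, the second term is $O_{p}(s_{N}^{q})$. The three steps together prove (1).
\end{proof}

\subsection{Proof of Proposition~\ref{prop}~(2)}
Let $\phi_{1},\dots,\phi_{n}$ be an orthonormal basis of $\mathcal P$ with $A\phi_{i}=t_{i}\phi_{i}$. Then $t_{i}=\int w|\phi_{i}|^{2}\dd x\ge0$ and $\sum_{i}|\phi_{i}|^{2}=n/(2\pi)$. By \eqref{Phi_ineq},
\[
Y_{n}=\sum_{i}\int_{\Pi}\Phi(w,t_{i})|\phi_{i}|^{2}\dd x\ge\sum_{i}\|(w^{p}-t_{i}^{p})\phi_{i}\|^{2}\ge\sum_{i}\|(1-P)(w^{p}\phi_{i})\|^{2}.
\]
The last sum equals $\frac n{2\pi}\int w^{q}\dd x-\iint w(x)^{p}w(y)^{p}\dd\lambda$. Therefore
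\begin{equation}\label{Y_lower}
Y_{n}\ge\frac12\iint\big(w(x)^{p}-w(y)^{p}\big)^{2}\dd\lambda=\frac1{4\pi^{2}}\sum_{k\in\mathbb Z}\min(|k|,n)\,\big|\widehat{w^{p}}(k)\big|^{2},
\end{equation}
where the equality is Parseval's identity. By \eqref{Dn_lower}, the density of $\lambda$ is at least $(n/4\pi)^{2}$ on $\{|x-y|\le\delta\}$. Since $\delta\ge1/(2n)$, the assertion follows from \eqref{Phi_int} and \eqref{Y_lower}.\qed

\subsection{Proof of Proposition~\ref{prop}~(3)}
\begin{lemma}\label{lem_defect}
Let $J:=\frac12(K-K^{*})$. Then $\|J\|_{q}^{q}\le X_{n}$ and $\|K^{p}-(K^{*})^{p}\|_{2}^{2}\le2X_{n}$.
\end{lemma}
\begin{proof}
The operators $K=U_{\sqrt g}U_{\sqrt h}^{*}$ and $A=U_{\sqrt h}^{*}U_{\sqrt g}$ have the same nonzero eigenvalues, with multiplicities, and these are positive. Restrict $K$ to the finite-dimensional space spanned by the ranges of $K$ and $K^{*}$, and choose an orthonormal basis in which it is triangular. In this basis $\frac12(K+K^{*})$ has the eigenvalues of $K$ on its diagonal. Hence $\|\frac12(K+K^{*})\|_{q}^{q}\ge\Tr A^{q}$ by Lemma~\ref{lem_Schatten}~(2), and the first inequality follows from Lemma~\ref{lem_Schatten}~(3). For the second,
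\[
\|K^{p}-(K^{*})^{p}\|_{2}^{2}=2\|K^{p}\|_{2}^{2}-2\,\mathrm{Re}\,\Tr K^{q}\le2\|K\|_{q}^{q}-2\Tr A^{q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~$\ref{prop}~(3)$]
Lemma~\ref{lem_defect} shows that $X_{n}\ge0$. Put $\rho:=\sqrt{M_{\delta}g\,M_{\delta}h}-M_{\delta}w\ge0$. The integrand in (3) is $(M_{\delta}w+\rho)^{q}-(M_{\delta}w)^{q}$. By Young's inequality, for any measurable $G\subset\Pi$ it is at most a constant multiple of
\begin{equation}\label{four_terms}
|M_{\delta}w-w|^{q}+\rho^{q}+w^{q}\mathbf 1_{\Pi\setminus G}+\rho\,w^{q-1}\mathbf 1_{G}.
\end{equation}
The first term is covered by Proposition~\ref{prop}~(2). We treat the others in turn.

\emph{Step 1: the term $\rho^{q}$.} The kernel of $J$ is $\frac12\Omega(x,y)P(x,y)$, with $\Omega$ from \eqref{Lagrange}. Let $I$ be an arc of length $2\delta$, viewed as a real interval. Let $Z$ be the operator with kernel $\Omega(x,y)e^{\ii(n+1)(x-y)/2}$ on $I\times I$ and zero elsewhere. It has rank at most two. By \eqref{Dn_lower},
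\[
\frac n{8\pi}\|Z\|_{2}^{2}\le\Tr[Z^{*}\mathbf 1_{I}J\mathbf 1_{I}]\le\sqrt2\,\|Z\|_{2}\,\|\mathbf 1_{I}J\mathbf 1_{I}\|_{\infty}.
\]
Since $n|I|\ge1$, identity \eqref{Lagrange} yields $\av{g}_{I}\av{h}_{I}-\av{w}_{I}^{2}\lesssim\|\mathbf 1_{I}J\mathbf 1_{I}\|_{q}^{2}$. The left side is at least the value of $\rho^{2}$ at the center of $I$. Take $p$-th powers, sum over $\lfloor\pi/\delta\rfloor\ge n$ disjoint arcs using Lemma~\ref{lem_Schatten}~(2), and average over rotations of these arcs. We obtain
\[
n\int_{\Pi}\rho^{q}\dd x\lesssim\|J\|_{q}^{q}\le X_{n}.
\]

\emph{Step 2: the choice of $G$.} Let $u_{y}:=\sqrt{2\pi/n}\,P(\cdot,y)$, a unit vector in $\mathcal P$, and set
\[
G:=\Big\{y\in\Pi:\ \|(A^{p-1}-w(y)^{p-1})u_{y}\|\le\tfrac14w(y)^{p-1}\Big\}.
\]
For $p=1$ this means $G=\Pi$. For $s,t\ge0$ we have $t|s^{p-1}-t^{p-1}|\le|s^{p}-t^{p}|$. So for $y\notin G$ the spectral theorem and \eqref{Phi_ineq} give
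\[
w(y)^{q}\le16\|(A^{p}-w(y)^{p})u_{y}\|^{2}\le16\big(\Phi(A,w(y))u_{y},u_{y}\big).
\]
The right side is nonnegative for every $y$. Moreover
\[
\frac n{2\pi}\int_{\Pi}(A^{q}u_{y},u_{y})\dd y=\Tr A^{q},\qquad\frac n{2\pi}(Au_{y},u_{y})=\int_{\Pi}w(x)|P(x,y)|^{2}\dd x .
\]
Together with \eqref{Phi_ineq} and \eqref{Y_lower}, these identities give
\[
\frac n{2\pi}\int_{\Pi}\big(\Phi(A,w(y))u_{y},u_{y}\big)\dd y=\iint\Phi(w(x),w(y))\dd\lambda-Y_{n}\le2qY_{n}.
\]
Hence $n\int_{\Pi\setminus G}w^{q}\dd y\lesssim Y_{n}$.

\emph{Step 3: the term $\rho\,w^{q-1}$ on $G$.} We have $K^{p}=U_{\sqrt g}A^{p-1}U_{\sqrt h}^{*}$ and $(K^{*})^{p}=U_{\sqrt h}A^{p-1}U_{\sqrt g}^{*}$. So the kernel of $K^{p}-(K^{*})^{p}$ factorizes as
\[
\frac n{2\pi}\,(A^{p-1}u_{y},u_{x})\,\Omega(x,y).
\]
Let $y\in G$ and $|x-y|\le\delta$. Then $|(u_{y},u_{x})|\ge\frac12$ by \eqref{Dn_lower}, and therefore $|(A^{p-1}u_{y},u_{x})|\ge\frac14w(y)^{p-1}$. Furthermore, by the inequality of arithmetic and geometric means,
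\[
\frac1{2\delta}\int_{y-\delta}^{y+\delta}\Omega(x,y)^{2}\dd x=\big(hM_{\delta}g+gM_{\delta}h-2wM_{\delta}w\big)(y)\ge2w(y)\rho(y).
\]
Since $\delta\ge1/(2n)$, Lemma~\ref{lem_defect} gives
\[
n\int_{G}\rho\,w^{q-1}\dd y\lesssim\|K^{p}-(K^{*})^{p}\|_{2}^{2}\le2X_{n}.
\]
Each term of \eqref{four_terms} thus has integral $O_{p}((X_{n}+Y_{n})/n)$, which proves (3).
\end{proof}

\section{Proofs of Theorems~\ref{thm_A}, \ref{thm_B} and Corollary~\ref{cor}}\label{sec_consequences}
\subsection{Proof of Theorem~\ref{thm_A}}
Since $w\in L^{q}$, we have $\Delta_{\delta}^{p}(w,w)\to0$. Theorem~\ref{thm_main} for the pair $(w,w)$ then gives $\bar E_{n}^{p}(w,w)\to0$. So (1) implies $\mathcal E_{n}\to0$. The intervals $[\frac1{2n},\frac1n]$ cover $(0,1]$, and (2) follows from the lower bound in \eqref{two_sided}.

By Lebesgue's differentiation theorem, $M_{\delta}g\,M_{\delta}h\to gh$ almost everywhere. Under (2) the $L^{p}$-norms converge as well, and (3) follows from the Riesz--Scheff\'e lemma.

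Assume (3). Then $\mathcal D(\delta)\to0$, and $(M_{\delta}g\,M_{\delta}h)^{p}\to(gh)^{p}$ in $L^{1}$. The function $V(I(x,\delta))$ is bounded by $q$, and by the differentiation theorem it tends to zero almost everywhere on $\{gh>0\}$. Hence $\mathcal V(\delta)\to0$, and \eqref{upper_signed} gives (4). Finally, (1) is a special case of (4).\qed

\subsection{Proof of Theorem~\ref{thm_B}}
If $w^{p}\in\Lip(2,\gamma/2)$, then $\Delta_{\delta}^{p}(w,w)=O(\delta^{\gamma})$ by \eqref{Phi_int}. Theorem~\ref{thm_main} for $(w,w)$ and \eqref{Sigma} give $\bar E_{n}^{p}(w,w)=O(n^{-\gamma})$. Conversely, $|e^{\ii kt}-1|^{2}\le4\min(|k|/n,1)$ for $|t|\le1/n$. So \eqref{XY} and \eqref{Y_lower} give
\[
\sup_{|t|\le1/n}\|w^{p}(\cdot+t)-w^{p}\|_{L^{2}}^{2}\lesssim\bar E_{n}^{p}(w,w).
\]
This proves (1). Under the hypothesis of (2), both errors for $(w,w)$ are of the required order. Hence (2) follows from \eqref{two_sided} and \eqref{Sigma}.\qed

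\subsection{Proof of Corollary~\ref{cor}}
(1) By Minkowski's inequality,
\[
\big\|M_{\delta}|g|\,M_{\delta}|h|\big\|_{L^{p}}\le\sup_{|t|\le2\delta}\|g\,h(\cdot+t)\|_{L^{p}} .
\]
The hypothesis and Fatou's lemma give $\Delta_{\delta}^{p}(|g|,|h|)\to0$. Now apply Theorem~\ref{thm_A} to $(|g|,|h|)$.

\smallskip
(2) By the uniform convergence theorem and Karamata's theorem \cite[Chapter~1]{BGT}, we have $u(y)=O(u(x))$ for $|x|/2\le|y|\le2|x|$, and $\int_{0}^{t}u\dd x=O(tu(t))$. The same holds for $v$. On $\{|x|>2\delta\}$ we therefore have $M_{\delta}u\,M_{\delta}v=O(uv)$, so dominated convergence applies there. On the remaining set,
\[
\int_{|x|\le2\delta}(M_{\delta}u\,M_{\delta}v)^{p}\dd x=O\big(\delta\,u(\delta)^{p}v(\delta)^{p}\big)=O\Big(\int_{\delta/2}^{\delta}(uv)^{p}\dd x\Big)\to0 .
\]
Thus $\Delta_{\delta}^{p}(u,v)\to0$, and Theorem~\ref{thm_A} applies to $(u,v)$.

\smallskip
(3) Suppose first that $g,h\ge0$. By H\"older's inequality $gh\in\Lip(p,\gamma)$, and then $(gh)^{p/2}\in\Lip(2,\gamma)$ because $p\ge2$. Since $(M_{\delta}w)^{q}\le(M_{\delta}(gh))^{p}\le M_{\delta}(w^{q})$, we get from \eqref{Phi_int}
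\[
\left|\int_{\Pi}(M_{\delta}(gh))^{p}\dd x-\int_{\Pi}(gh)^{p}\dd x\right|\le\Delta_{\delta}^{p}(w,w)=O(\delta^{2\gamma}).
\]
The function $M_{\delta}(gh)-M_{\delta}g\,M_{\delta}h$ is the mean over $|t|,|t'|\le\delta$ of
\[
\tfrac12\big(g(\cdot+t)-g(\cdot+t')\big)\big(h(\cdot+t)-h(\cdot+t')\big),
\]
so its $L^{p}$-norm is $O(\delta^{2\gamma})$. Hence $\Delta_{\delta}^{p}(g,h)=O(\delta^{2\gamma})$, and Theorem~\ref{thm_B} applies with exponent $2\gamma$.

For real $g,h$, consider the error for the pair $(g+t|g|,h+t'|h|)$, without the absolute value. It is a polynomial of degree at most $p$ in each of $t$ and $t'$. By the first case it is $O(n^{-2\gamma})$ for $t,t'\in\{1,\dots,p+1\}$. By Lagrange interpolation the same holds at $t=t'=0$.

For optimality take $g=h=w$ with $w^{p}=C+\sum_{j\ge1}2^{-\gamma j}\cos(2^{j}x)$ and $C$ large. Then $w\in\Lip(\infty,\gamma)$, and \eqref{Y_lower} bounds $\bar E_{n}^{p}(w,w)$ below by a positive multiple of $n^{-2\gamma}$.

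\smallskip
(4) Take $g=C|x|^{-\alpha}$, $h=C|x|^{-\beta}$, $a_{j}=g_{j}/g$ and $b_{j}=h_{j}/h$, with $C$ so large that $\mathbf a\in\mathcal U$. Let $I=I(x,\delta)$ with $\delta$ small. If $|x|\le2\delta$, then $d(I)=O(\delta^{-\psi})$, because $\alpha,\beta,\psi<1$.

If $|x|>2\delta$, the functions $\log g$, $\log h$, $a_{j}$ and $b_{j}$ have oscillation $O(\delta/|x|)$ on $I$. Here periodicity is used at $\pm\pi$. By \eqref{Lagrange}, \eqref{Phi_mean} and \eqref{Phi_ineq}, each of the three terms of $d(I)$ is then $O(|x|^{-\psi}\delta^{2}/x^{2})$. Therefore
\[
\mathcal D(\delta)+\mathcal V(\delta)\le2\int_{\Pi}d(I(x,\delta))\dd x=O\big(\delta^{\min(1-\psi,\,3/2)}\big),
\]
and the claim follows from \eqref{upper_signed} and \eqref{Sigma}.\qed

\appendix
\section{Examples}\label{sec_examples}
Below, $\asymp$ means that the ratio of the two sides is eventually bounded above and below by positive constants.

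\begin{example}[An asymmetric pole]\label{ex_asym}
Poles with different exponents on their two sides occur in models of cyclical long memory \cite{AR}. Let $g(x)=|x|^{-\alpha_{\pm}}$ for $\pm x>0$, where $|\alpha_{\pm}|<1$ and $\kappa:=|\alpha_{+}-\alpha_{-}|>0$, and let $h=1/g$.

The product $M_{\delta}g\,M_{\delta}h$ is at least one everywhere. It is $O(\delta^{-\kappa})$ for $|x|\le2\delta$, and $\asymp\delta^{-\kappa}$ for $|x|\le\delta/2$. For $|x|>2\delta$ it equals $1+O(\delta^{2}/x^{2})$ by \eqref{Lagrange}, except within distance $\delta$ of $\pi$, where it is bounded. Hence $\Delta_{\delta}^{p}(g,h)\asymp\delta^{1-p\kappa}$, and Remark~\ref{rem_Whittle} and \eqref{Sigma} give
\[
\bar E_{n}^{p}(g,1/g)\asymp n^{p\kappa-1}.
\]
Although $gh\equiv1$, the trace approximation holds if and only if $p\kappa<1$.
\end{example}

\begin{example}[The endpoint $\gamma=1$]\label{ex_endpoint}
Let $g=h=w=\mathbf 1_{[0,\pi]}$. Then $w^{p}\in\Lip(2,1/2)$ and $\Delta_{\delta}^{p}(g,h)=O(\delta)$. But \eqref{Y_lower} bounds $\bar E_{n}^{p}(g,h)$ below by a positive multiple of $n^{-1}\log n$.
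\end{example}

\begin{example}[The hypothesis on $(gh)^{p/2}$]\label{ex_side}
Let $p=1$ and $0<\gamma<1$. Put $N_{j}:=4^{j}$, $r_{j}:=\lfloor N_{j}/(2j)\rfloor$ and $\epsilon_{j}:=jN_{j}^{-\gamma/2}$. For large $C$ the continuous functions
\begin{align*}
g(x)&:=C+\sum_{j\ge1}\epsilon_{j}\big\{\cos((N_{j}-r_{j})x)+\cos(N_{j}x)+\cos((N_{j}+r_{j})x)\big\},\\
h(x)&:=C+\sum_{j\ge1}\epsilon_{j}\big\{\cos((N_{j}-r_{j})x)-2\cos(N_{j}x)+\cos((N_{j}+r_{j})x)\big\}
\end{align*}
are positive. By Parseval's identity, $\bar E_{n}^{1}(g,h)$ and $\Delta_{\delta}^{1}(g,h)$ are constant multiples of
\[
\Big|\sum_{j\ge1}\epsilon_{j}^{2}\big\{\chi(N_{j}-r_{j})-2\chi(N_{j})+\chi(N_{j}+r_{j})\big\}\Big|,
\]
with $\chi(k)=\min(k/n,1)$ and $\chi(k)=\sin^{2}(k\delta)/(k\delta)^{2}$ respectively. In the second case $\chi''(k)=O(\min(\delta^{2},k^{-2}))$, so
\[
\Delta_{\delta}^{1}(g,h)=O\Big(\sum_{j}N_{j}^{-\gamma}\min(N_{j}^{2}\delta^{2},1)\Big)=O(\delta^{\gamma}).
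\]
In the first case, for $n=N_{j}$ only the $j$-th summand is nonzero. So $\bar E_{n}^{1}(g,h)\asymp n^{-\gamma}\log n$ along this sequence.
\end{example}

\begin{example}[Unequal exponents]\label{ex_unequal}
Let $1/2<\alpha<1$, $f:=|1-e^{\ii x}|^{-\alpha}$ and $v:=|1-e^{\ii x}|^{2}$. Take $p=2$, $g_{1}=h_{2}=f$ and $h_{1}=g_{2}=v$. The exponents satisfy $\alpha_{j}+\beta_{j}=\alpha-2<0$ for $j=1,2$. In this situation \cite[Theorem~3.1]{Tak} asserts an error $o(n^{-1+\epsilon})$ for every $\epsilon>0$.

The trace in question is $\|T_{n}(v)T_{n}(f)\|_{2}^{2}$. Since $T_{n}(v)$ is tridiagonal, for $n\ge2$ we have
\[
T_{n}(v)T_{n}(f)=2\pi\big(T_{n}(vf)+R\big),
\]
where the only nonzero entries of $R$ are $R_{1t}=\widehat f(t)$ and $R_{nt}=\widehat f(n+1-t)$. From $\widehat f(t)\asymp t^{\alpha-1}$ we get $\|R\|_{2}^{2}\asymp n^{2\alpha-1}$. The function $vf$ is Lipschitz, so $\|T_{n}(vf)\|_{2}^{2}=2\pi n\int_{\Pi}(vf)^{2}\dd x+O(1)$. The rows of $T_{n}(vf)$ have bounded norm, so the cross term is $O(\|R\|_{2})$. The error of the normalized trace is therefore $\asymp n^{-1+(2\alpha-1)}$, which is larger than asserted when $\epsilon<2\alpha-1$.
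\end{example}

\end{document}
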